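# VECTOR-VALUED OBSTACLE PROBLEMS ON GRAPHS: POLYLOGARITHMICALLY MANY LINEAR SYSTEMS FOR A FIXED NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A vector in $\mathbb R^k$ is attached to each node of a weighted undirected graph. The Dirichlet energy plus convex nodal terms is minimized subject to a convex inequality at each node. We assume bounded variables, Lipschitz nodal functions and a known strictly feasible point. For fixed $k$, a feasible $\varepsilon$-optimal point is found from $O(\ell^{3k+2})$ linear systems, each a Laplacian plus a positive diagonal, and as many values of each nodal function. Here $\ell$ is logarithmic in the size of the data, in $1/\varepsilon$ and in the reciprocal of the feasibility margin. Nearly linear expected running time follows. The maximum principle, which fails for $k\ge2$, is replaced by an induction on $k$. The constants are large and grow rapidly with $k$.

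---

The subject of this paper is the convex program

$$\text{minimize } F(x)=\tfrac12E(x)+\sum_{i=1}^n f_i(x_i)\quad\text{subject to } x_i\in B_i,\ \ g_i(x_i)\le0,\ \ i=1,\dots,n \tag{1}$$

where each $x_i$ is in $\mathbb R^k$ and

$$E(x)=\sum_{i<j}w_{ij}|x_i-x_j|^2,\qquad w_{ij}=w_{ji}\ge0,\quad w_{ii}=0 .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $z_+$ for $\max(z,0)$. Let $m$ be the number of pairs with $w_{ij}>0$ and let $W=\sum_{i<j}w_{ij}$. The Laplacian $L$ is given by $(Ls)_i=\sum_jw_{ij}(s_i-s_j)$, so that $E(s)=s^TLs$ for $s\in\mathbb R^n$. Our assumptions on (1) are these.

(A) Each $B_i$ is a box, that is, a product of nonempty compact intervals. All the $B_i$ lie in one axis-parallel cube of side 1.

(B) Each $f_i$ is convex on $B_i$, with a known Lipschitz constant $\lambda_i$ in the maximum norm. A positive number $S\ge\sum_i\lambda_i+k(k+1)W$ is given.

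(C) Each $g_i$ is convex and 1-Lipschitz on $B_i$ in the maximum norm. Points $x_i^0\in B_i$ and a number $0<\gamma\le1$ with $g_i(x_i^0)\le-\gamma$ are given.

The two constants equal to 1 are a matter of scaling, and several inequalities at one node may be replaced by their maximum. Nodes may therefore be confined to half-spaces with unrelated normals, to balls, to simplices or to sets of positive semidefinite matrices.

Mangasarian [10] turned the Kuhn-Tucker conditions of inequality constrained programs into globally differentiable equations, to which unconstrained techniques apply. His convergence results are local and require a nondegenerate solution. They leave open how many unconstrained steps the inequalities cost when the starting point is far away. To count such steps for (1), we let a *round* be either the evaluation of each $f_i$ and $g_i$ at one point, or the solution of one $n\times n$ system

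$$(L+Q)y=b,\qquad Q\text{ a positive diagonal matrix.} \tag{2}$$

Solving (2) is an unconstrained quadratic minimization. Each round may be accompanied by $O(k(n+m))$ operations of real arithmetic, an integer power counting as one. Theorem 6 shows that under (A), (B) and (C), for fixed $k$, a feasible point within $\varepsilon$ of the minimum value costs $O(\log^{3k+2}(2S/\gamma\varepsilon))$ rounds. The graph enters this bound only through $\log S$.

For $k=1$, problem (1) contains the discrete obstacle problem. Chen, Peng and Wang [3] solve that problem in nearly linear time by combinatorial elimination, and Vladu [14] solves it with about $n^{1/3}$ linear systems. Our contribution is the case $k\ge2$. There the unconstrained problem with quadratic $f_i$ takes nearly linear time [8]. With constraints, interior point theory gives about $\sqrt n$ Newton steps per digit if nodal barriers are available [11], and nonsmooth multigrid methods are known to converge [7]. We know of no earlier bound of $n^{o(1)}$ linear systems, and no nearly linear time bound, on general graphs, even for $k=2$ and half-plane constraints.

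We begin with a scalar subroutine. Up to positive weights, equation (3) below is the first block of the equations in [10, theorem 2], with zero multipliers and $\phi(z)=z|z|^{r-1}$. Algorithm 7 of [10] takes $r=2$, whereas our $r$ grows with the required accuracy. Controlling Newton's method through slow relative variation of the Hessian is an idea used in [2,4].

**1. Lemma** Let $A$ be a positive multiple of $L$ and let $q(s)=\frac12s^TAs+b^Ts$. Let $0\le c_i\le1$, $\nu_i>0$, $\nu_i\ge A_{ii}+|b_i|$ and $0<\eta\le\frac12$. Then $O(\log^2(1/\eta))$ systems (2) suffice to find a point of the box $0\le s\le c$ at which $q$ is within $4\eta\sum_i\nu_i$ of its minimum on that box.

*Proof* Let $r=\lceil\log_2(2/\eta^2)\rceil\ge3$. For $t>0$ consider the equations

$$H_i(s,t)=(As+b)_i+\eta\nu_i\Big[s_i+t\Big(\frac{s_i-c_i}{t}\Big)_+^r-t\Big(\frac{-s_i}{t}\Big)_+^r\Big]=0 . \tag{3}$$

Put $z_i=\operatorname{dist}(s_i,[0,c_i])/t$. Then $H(\cdot,t)$ is the gradient of the strongly convex function

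$$q(s)+\sum_i\eta\nu_i\Big(\frac{s_i^2}{2}+\frac{t^2z_i^{r+1}}{r+1}\Big),\tag{4}$$

so (3) has a unique solution $s(t)$. The Jacobian in $s$ is $A+Q$, where $Q$ is diagonal with $Q_{ii}=\eta\nu_i(1+rz_i^{r-1})$. For any $u\in\mathbb R^n$ we have $u_i(Au)_i\ge0$ at an index where $|u_i|$ is largest. This gives the maximum principle

$$\|(A+Q)^{-1}Qy\|\le\|y\| . \tag{5}$$

The same observation applied to (3) gives $\|s(t)\|\le1/\eta$.

Let $t\ge\eta/2$ and $s=s(t)$, and suppose that the largest $z_i$ is positive. At that index there are two cases. If $s_i>c_i$, then $s_j\le s_i+1$ for all $j$, so $(As)_i\ge-A_{ii}$. If $s_i<0$, then $s_j\ge s_i$ for all $j$, so $(As)_i\le0$. In both cases (3) gives $\eta tz_i^r\le1$, whence $z_i\le2$. It follows that at $s(t)$, for every $i$,

$$|\partial H_i/\partial t|=\eta\nu_i(r-1)z_i^r\le2Q_{ii}.$$

By the implicit function theorem and (5),

$$\|s'(t)\|\le2\qquad\text{for } t\ge\eta/2 . \tag{6}$$

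The derivative of $\ln(1+rz^{r-1})$ is at most $(r-1)/z\le 2r$ for $z\ge\frac12$. It is at most $(r-1)r2^{2-r}\le2r$ for $0\le z\le\frac12$. Hence $\ln Q_{ii}$ is $(2r/t)$-Lipschitz in $s_i$.

Suppose now that $t>\eta$ and

$$\|s-s(t)\|\le t/(5r). \tag{7}$$

Let $Q$ be evaluated at $s$, and let $\tilde Q$ be its average over the segment from $s(t)$ to $s$. Then $H(s,t)=(A+\tilde Q)(s-s(t))$ and $|\tilde Q_{ii}-Q_{ii}|\le(e^{2/5}-1)Q_{ii}\le Q_{ii}/2$. Take the Newton step, or any step $y$ whose residual $\xi=(A+Q)y+H(s,t)$ satisfies

$$|\xi_i|\le Q_{ii}\,t/(100r)\quad\text{for all } i. \tag{8}$$

Since $(A+Q)(s+y-s(t))=(Q-\tilde Q)(s-s(t))+\xi$, we get $\|s+y-s(t)\|\le0.11\,t/r$ from (5). Put $t^+=(1-\frac1{25r})t$. By (6),

$$\|s+y-s(t^+)\|\le0.19\,t/r\le t^+/(5r).$$

Thus (7) is preserved. It holds for $s=0$ and $t=5r/\eta$, and $O(\log^2(1/\eta))$ steps lead from there to a value $t\in[\eta/2,\eta]$.

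Let $\hat s$ be the projection of the last $s$ on the box. Then $\|\hat s-s(t)\|\le t/(5r)+2t\le3\eta$. Since $|\nabla q(\hat s)_i|\le\nu_i$, convexity gives $q(\hat s)\le q(s(t))+3\eta\sum\nu_i$. Since $s(t)$ minimizes (4), $q(s(t))$ exceeds the minimum of $q$ on the box by at most $\frac12\eta\sum\nu_i$. QED

This proof rests on (5), which has no counterpart for $k\ge2$. Let two adjacent nodes be confined to two lines in the plane that meet at a small angle $\alpha$. The energy is least when both sit at the intersection, and a shift of one line moves that point $1/\sin\alpha$ times as far.

We shall instead reduce dimension $k$ to dimension $k-1$. One component of the displacement is given the same value at all nodes, and the remaining components are optimized. The resulting displacement may be useful in some parts of the graph and harmful in others, so we multiply it by a scalar cutoff computed by lemma 1. The essential fact is that the displacement can be found without knowing the cutoff.

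Until theorem 6 we omit the constraints $g_i\le0$ and call (1), under (A) and (B), a *box problem of dimension $k$ and size $S$*. Fix a feasible $x$ and define

$$h_i(z)=f_i(x_i+z)-f_i(x_i)+z\cdot\sum_jw_{ij}(x_i-x_j),\qquad z\in B_i-x_i .$$

Then $h_i$ is convex, $h_i(0)=0$ and

$$F(x+d)-F(x)=\tfrac12E(d)+\sum_ih_i(d_i). \tag{9}$$

The function $h_i$ has Lipschitz constant $\lambda_i+kL_{ii}$, and these constants add up to $\sum\lambda_i+2kW\le S$.

Denote the components of $z\in\mathbb R^k$ by $z^{(a)}$ and fix an integer $J\ge3$. Let $p=(a,\sigma,\rho)$ range over

$$a\in\{1,\dots,k\},\qquad\sigma\in\{-1,1\},\qquad\rho\in\{2^{-2},2^{-3},\dots,2^{-J}\}.$$

There are $P=2k(J-1)$ such triples. With each we associate the *plate*

$$T_p=\{z:\ \sigma z^{(a)}=\rho,\ \ |z^{(a')}|\le2\rho\text{ for }a'\ne a\}.$$

Let $I_p$ be the set of nodes $i$ for which $T_p$ meets $B_i-x_i$. The *plate problem* is

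$$\text{minimize }\ \tfrac12E(v)+\sum_{i\in I_p}h_i(v_i)\quad\text{subject to } v_i\in T_p\ \ (\text{all } i),\quad v_i\in B_i-x_i\ \ (i\in I_p). \tag{10}$$

After deleting the constant component $a$, this is a box problem of dimension $k-1$ and size $S$. Indeed the plate has side $4\rho\le1$, and $\sum\lambda_i+2kW+(k-1)kW\le S$.

Call $s\in\mathbb R^n$ a *cutoff* for $p$ if $0\le s_i\le\frac12$ for $i\in I_p$ and $s_i=0$ otherwise. Given a feasible point $v$ of (10), put

$$q_p(s)=4k\rho^2E(s)+\sum_{i\in I_p}b_is_i,\qquad b_i=h_i(v_i)+\tfrac14\sum_jw_{ij}|v_i-v_j|^2 . \tag{11}$$

Part (b) of the next lemma says that one near-minimizer of (10) serves for all cutoffs at once. It is a discrete inequality of Caccioppoli type, proved by the comparison argument of regularity theory [6].

**2. Lemma** Let $v$ be feasible for (10), with value within $\varepsilon'$ of the minimum.

(a) For every cutoff $s$, the point $x^+$ given by $x_i^+=x_i+s_iv_i$ is feasible, and $F(x^+)\le F(x)+q_p(s)$.

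(b) Let $0\le\psi_i\le2^{-1/2}$ and $y_i\in T_p$ for all $i$, with $y_i\in B_i-x_i$ whenever $\psi_i>0$. Then $s_i=\psi_i^2$ defines a cutoff, and

$$q_p(s)\le\sum_{s_i>0}s_ih_i(y_i)+\sum_{i<j}w_{ij}\Big(\frac{s_i+s_j}2|y_i-y_j|^2+72k\rho^2(\psi_i-\psi_j)^2\Big)+\varepsilon' . \tag{12}$$

*Proof* For a nodal quantity $u$ and a pair $i<j$, write $\delta u=u_i-u_j$ and $\bar u=(u_i+u_j)/2$. Then $\delta(su)=\bar s\,\delta u+\bar u\,\delta s$. For every cutoff,

$$\sum_{i\in I_p}b_is_i=\sum_{i\in I_p}s_ih_i(v_i)+\tfrac12\sum_{i<j}w_{ij}\bar s|\delta v|^2 . \tag{13}$$

(a) For $i\in I_p$ the box $B_i-x_i$ contains $0$ and $v_i$. So $x^+$ is feasible and $h_i(s_iv_i)\le s_ih_i(v_i)$. Since $\bar s\le\frac12$ and $|\bar v|^2\le4k\rho^2$,

$$|\delta(sv)|^2\le2\bar s^2|\delta v|^2+2|\bar v|^2(\delta s)^2\le\bar s|\delta v|^2+8k\rho^2(\delta s)^2 .$$

The assertion follows from (9) and (13).

(b) If $\psi_i>0$ then $i\in I_p$, so $s$ is a cutoff. The point $v'$ with $v_i'=(1-s_i)v_i+s_iy_i$ is feasible for (10). For a pair with $\bar s>0$,

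$$\delta v'=(1-\bar s)\,\delta v+\bar s\Big[\delta y+\frac{\delta s}{\bar s}(\bar y-\bar v)\Big].$$

We have $|\bar y-\bar v|^2\le16k\rho^2$ and

$$(\delta s)^2=(\psi_i+\psi_j)^2(\delta\psi)^2\le4\bar s(\delta\psi)^2. \tag{14}$$

Convexity of the squared norm therefore gives

$$|\delta v'|^2\le(1-\bar s)|\delta v|^2+2\bar s|\delta y|^2+128k\rho^2(\delta\psi)^2 .$$

This also holds when $\bar s=0$, because then $\delta v'=\delta v$. Moreover $h_i(v_i')\le(1-s_i)h_i(v_i)+s_ih_i(y_i)$ when $s_i>0$.

The value of (10) at $v$ is at most its value at $v'$ plus $\varepsilon'$. Insert the last two bounds, cancel common terms and use (13). The result is

$$\sum_{i\in I_p}b_is_i\le\sum_{s_i>0}s_ih_i(y_i)+\sum_{i<j}w_{ij}\big(\bar s|\delta y|^2+64k\rho^2(\delta\psi)^2\big)+\varepsilon' .$$

By (14), $4k\rho^2E(s)\le8k\rho^2E(\psi)$, and adding this proves (12). QED

To apply (12) we divide the unknown optimal displacement among the plates. We use a partition of unity by squares, as in the localization formula for Schrödinger operators [5]. It is taken in the space of values and combined with radial projection, as is done for spectral embeddings in [9]. The numbers $h_i(d_i)$ can be large and of both signs, so the exact equality in (b) below matters.

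**3. Lemma** There are maps $\psi_p:\mathbb R^k\to[0,2^{-1/2}]$ and $\pi_p:\mathbb R^k\to T_p$ with the following properties.

(a) If $\psi_p(z)>0$, then $\pi_p(z)=\tau_p(z)z$ with $0<\tau_p(z)\le1$. For each $z$ at most $2k$ of the numbers $\psi_p(z)$ are positive.

(b) The sum $\chi(z)$ of $\psi_p(z)^2\tau_p(z)$ over those $p$ lies in $[0,\frac18]$. It equals $\frac18$ if $2^{2-J}\le\|z\|\le\frac12$.

(c) For all $z$ and $z'$,

$$|\pi_p(z)-\pi_p(z')|\le3\sqrt k\,\|z-z'\|,\qquad\rho\,|\psi_p(z)-\psi_p(z')|\le4\sqrt k\,\|z-z'\| .$$

*Proof* For $z\ne0$ let $u(z)\in\mathbb R^{2k}$ have the entries

$$u_{a\sigma}(z)=(\sigma z^{(a)}-\tfrac12\|z\|)_+ .$$

Then $|u(z)|\ge\frac12\|z\|$, and we put $\beta(z)=u(z)/|u(z)|$. Let

$$\omega(t)=\sqrt{t/8}\,\sin\big(\tfrac\pi2\log_2t\big)\quad\text{for }1\le t\le4,\qquad\omega(t)=0\quad\text{otherwise.}$$

This function is continuous and takes values in $[0,2^{-1/2}]$. It is 1-Lipschitz, because $|\omega'|\le8^{-1/2}(\frac12+\frac{\pi}{2\ln2})<1$ on $(1,4)$. Define

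$$\psi_p(z)=\beta_{a\sigma}(z)\,\omega(\sigma z^{(a)}/\rho),\qquad\psi_p(0)=0 .$$

Let component $a$ of $\pi_p(z)$ be $\sigma\rho$. For $a'\ne a$ let component $a'$ be the point of $[-2\rho,2\rho]$ nearest to $\rho z^{(a')}/\max(\sigma z^{(a)},\rho)$.

(a) Write $t=\sigma z^{(a)}$. If $\psi_p(z)>0$, then $t>\frac12\|z\|$ and $\rho<t<4\rho$. No component of $\pi_p(z)$ is then truncated, so $\pi_p(z)=(\rho/t)z$. For each $a$, at most one $\sigma$ and two values of $\rho$ satisfy these inequalities.

(b) When $\psi_p(z)>0$,

$$\psi_p(z)^2\tau_p(z)=\tfrac18\,\beta_{a\sigma}(z)^2\sin^2\big(\tfrac\pi2\log_2(t/\rho)\big).$$

Consecutive values of $\rho$ change the angle by $\pi/2$. Hence the squared sines, summed over the available $\rho$ with $1<t/\rho<4$, give at most 1. They give exactly 1 if $2^{1-J}\le t\le\frac12$. This last condition holds whenever $\beta_{a\sigma}(z)>0$ and $2^{2-J}\le\|z\|\le\frac12$. Now use $\sum\beta_{a\sigma}(z)^2=1$.

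(c) On the half-plane $t\ge\rho$ of pairs $(\zeta,t)$, the truncation of $\rho\zeta/t$ to $[-2\rho,2\rho]$ is continuous and piecewise smooth. Its partial derivatives are bounded by 1 and 2 where $|\zeta|<2t$, and vanish where $|\zeta|>2t$. So each component of $\pi_p$ is 3-Lipschitz in the maximum norm, which gives the first inequality.

For the second, note that $|u(z)-u(z')|\le\frac32\sqrt{2k}\,\|z-z'\|$. On the half-space $\sigma z^{(a)}\ge\rho$ we have $|u|\ge\rho/2$. There $\beta$ is $2/\rho$ times the projection of $u$ on the ball of radius $\rho/2$, so it is $(3\sqrt{2k}/\rho)$-Lipschitz. Hence $\psi_p$ is $((3\sqrt k+1)/\rho)$-Lipschitz on this half-space. It vanishes on the boundary and outside, so the same bound holds everywhere. QED

The next lemma shows that some plate removes a definite fraction of the remaining error. Repeating approximate corrections to reach high accuracy is the iterative refinement of [1,3]. Splitting the optimal correction into feasible pieces is also the basis of the convergence proofs in [13].

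**4. Lemma** Let $\Delta$ be the excess of $F(x)$ over the minimum of the box problem, and let $K=2^{20}k^3$. For each $p$ let $q_p$ be formed from a feasible point of (10) whose value is within $\varepsilon'$ of the minimum. Then there are cutoffs $s^p$ with

$$\sum_pq_p(s^p)\le-\frac\Delta K+2^{-J-1}S+P\varepsilon' .$$

*Proof* Let $x+d^*$ solve the box problem. Put $\theta=2^{-17}k^{-3}$ and $d=\theta d^*$, so that $\|d_i\|\le\frac12$. For each $p$ apply lemma 2(b) with

$$\psi_i=\psi_p(d_i),\qquad y_i=\pi_p(d_i).$$

If $\psi_i>0$, then $y_i$ lies on the segment from $0$ to $d_i$ by lemma 3(a). Hence $y_i\in B_i-x_i$, as required, and $h_i(y_i)\le\tau_p(d_i)h_i(d_i)$. We sum (12) over $p$.

The nodal terms contribute at most $\sum_i\chi(d_i)h_i(d_i)$. By lemma 3(b), $\chi(d_i)$ differs from $\frac18$ only if $\|d_i\|<2^{2-J}$, and then by at most $\frac18$. The sum of $|h_i(d_i)|$ over such nodes is at most $2^{2-J}S$. Since $h_i(d_i)\le\theta h_i(d_i^*)$, the nodal terms contribute at most

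$$\frac\theta8\sum_ih_i(d_i^*)+2^{-J-1}S .$$

A pair $i<j$ contributes only for those $p$ with $\psi_p(d_i)>0$ or $\psi_p(d_j)>0$. There are at most $4k$ of these. By lemma 3(c) the pairs contribute in total at most

$$4k\big(\tfrac92k+72\cdot16k^2\big)E(d)\le2^{13}k^3\theta^2E(d^*)=\frac\theta{16}E(d^*).$$

By (9), $\sum_ih_i(d_i^*)+\frac12E(d^*)=-\Delta$. Since $\theta/8=1/K$, the lemma follows. QED

The maps of lemma 3 are needed only in the analysis. The method itself is the following recursion.

**5. Algorithm** The input is a box problem of dimension $k$ and size $S$, and a tolerance $0<\varepsilon\le S/2$. If $k=0$, return the only feasible point. Otherwise put

$$K=2^{20}k^3,\qquad J=\lceil\log_2(KS/\varepsilon)\rceil,\qquad P=2k(J-1),\qquad\varepsilon'=\frac{\varepsilon}{8KP}.$$

Take any feasible $x$, perform the following steps $\lceil4KP\ln(S/\varepsilon)\rceil$ times, and return $x$.

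(a) For each $p$, obtain $v^p$ by applying this algorithm to the plate problem (10) with tolerance $\varepsilon'$.

(b) For each $p$, form $q_p$ from $v^p$. Use lemma 1 to find a cutoff $s^p$ that minimizes $q_p$ over the cutoffs to within $\varepsilon'$.

(c) Select a $p$ for which $q_p(s^p)$ is least. If this value is negative, replace each $x_i$ by $x_i+s_i^pv_i^p$.

**6. Theorem** Let (A), (B) and (C) hold, let $0<\varepsilon\le S/2$, and put $\ell=\log_2(2S/\gamma\varepsilon)$. A feasible point of (1) with value within $\varepsilon$ of the minimum can be found deterministically in at most

$$(2k)^{ck}\,\ell^{\,3k+2}$$

rounds, where $c$ is an absolute constant.

*Proof* We first show by induction on $k$ that algorithm 5 solves a box problem to within its tolerance. This is clear for $k=0$. Let $k\ge1$. Initially $\Delta\le\frac12kW+\sum\lambda_i\le S$. By lemma 2(a) the iterates are feasible and $\Delta$ never increases. By the induction hypothesis and lemma 4, the value selected in step (c) is at most

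$$-\frac{\Delta}{KP}+\frac{2^{-J-1}S}{P}+2\varepsilon'\le-\frac{\Delta}{KP}+\frac{3\varepsilon}{4KP}.$$

As long as $\Delta>\varepsilon$, each pass therefore multiplies $\Delta$ by at most $1-1/(4KP)$. The prescribed number of passes brings $\Delta$ down to $\varepsilon$.

Next we count rounds. In step (b) we apply lemma 1 with $A=8k\rho^2L$. For $i\in I_p$ we take $c_i=\frac12$ and $b_i$ from (11), and for the other nodes $c_i=b_i=0$. Since $\|v_i\|\le\frac12$ and $E(v)\le kW$,

$$\sum_i|b_i|\le\tfrac12S+\tfrac12kW\le S,\qquad\sum_iA_{ii}\le kW\le S .$$

The choices

$$\nu_i=A_{ii}+|b_i|+S/n,\qquad\eta=\varepsilon'/(12S) \tag{15}$$

thus give accuracy $\varepsilon'$ with $O(\log^2(S/\varepsilon'))$ systems (2). At every depth of the recursion, a nodal function is either affine or a translate of the original $f_i$ plus a stored affine function. So the numbers $b_i$ cost $O(1)$ rounds.

Let $\ell_0=\log_2(S/\varepsilon)\ge1$ and $\Lambda=40k^2\ell_0$, where $k$ and $\varepsilon$ refer to the outermost call. Consider any call for which the binary logarithm of $S$ over the tolerance is at most $\Lambda$. In that call $J\le2\Lambda$ and $P\le4k\Lambda$. Passing to its $\varepsilon'$ increases the logarithm by

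$$\log_2(8KP)\le\log_2(2^{25}k^4\Lambda)\le38k\ell_0 .$$

There are $k$ levels and $\ell_0+38k^2\ell_0\le\Lambda$, so the bound $\Lambda$ holds for every tolerance that occurs. Each call therefore treats $O(k^5\Lambda^3)$ plate problems. The largest number $N_j$ of rounds in a call of dimension $j$ satisfies

$$N_0=0,\qquad N_j\le c_1k^5\Lambda^3(N_{j-1}+\Lambda^2)$$

with an absolute constant $c_1\ge1$. Hence

$$N_k\le(2c_1k^5\Lambda^3)^k\Lambda^2\le(2k)^{ck}\ell_0^{3k+2}.$$

Finally we restore the inequalities by an exact penalty [15]. Let $\tilde F$ be obtained from $F$ by adding $\gamma^{-1}(\lambda_i+kL_{ii})\,g_i(x_i)_+$ to each $f_i$. Minimizing $\tilde F$ over the boxes is a box problem of size $2S/\gamma$. Let $x$ be the output of algorithm 5 for it, with tolerance $\varepsilon$, and put

$$x_i'=x_i+\frac{g_i(x_i)_+}{\gamma+g_i(x_i)_+}\,(x_i^0-x_i).$$

By convexity and (C), $x'$ is feasible for (1), and $\|x_i'-x_i\|\le g_i(x_i)_+/\gamma$. On the product of the boxes, $F$ is $(\lambda_i+kL_{ii})$-Lipschitz in $x_i$. Hence

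$$F(x')\le\tilde F(x)\le\min\tilde F+\varepsilon .$$

Since $\tilde F=F$ on the feasible set of (1), $\min\tilde F$ is at most the minimum of (1). QED

If $S/\gamma\varepsilon$ is polynomial in $n$, the number of rounds is polylogarithmic in $n$ for fixed $k$. It is still $n^{o(1)}$ for $k=o(\log n/\log\log n)$.

To obtain a running time we use the solver of Spielman and Teng [12]. Let $M$ be a positive definite, symmetric, diagonally dominant matrix of order $n$ with $O(n+m)$ nonzero entries. In expected time $O((n+m)\log^{O(1)}(2n)\log(1/\zeta))$ their algorithm returns, with at least constant probability, a solution of $My=b$ whose relative error in the norm $(y^TMy)^{1/2}$ is at most $\zeta$.

**7. Corollary** For fixed $k$, under the assumptions of theorem 6, its conclusion can be reached with an expected number

$$O\big((n+m)\log^{3k+O(1)}(2nS/\gamma\varepsilon)\big)$$

of arithmetic operations and evaluations of individual nodal functions.

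*Proof* The linear systems need only be solved well enough to pass the test (8). This test can be checked directly, and the solver is rerun if it fails. In this proof $S$ denotes the size of the penalized box problem.

At a point satisfying (7) we have $z_i\le3$. By (15), $Q_{ii}\ge\eta S/n$ and the largest eigenvalue of $A+Q$ is at most $6Sr3^r$. The exact Newton step has maximum norm at most $t/r$. A relative error $\zeta$ therefore leaves a residual with

$$|\xi|\le6Sr3^r\zeta\sqrt n\,t/r .$$

So (8) holds for $\zeta=\eta/(600n^{3/2}r3^r)$, and $\log(1/\zeta)=O(\log(n/\eta))$. The powers in (3) cost $O(\log r)$ multiplications each. Multiplying the cost of a round by the bound of theorem 6 gives the result. QED

The coupling term need only be comparable with $E$.

**8. Corollary** Let $k$ be fixed and let the assumptions of theorem 6 hold. Replace $\frac12E$ in (1) by a differentiable function $f_0$ whose gradient has 1-norm at most $S$ on the product of the boxes. Suppose that for a known $0<\mu\le1$ and all $x,y$ in that product,

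$$\tfrac\mu2E(y-x)\le f_0(y)-f_0(x)-\nabla f_0(x)\cdot(y-x)\le\tfrac12E(y-x). \tag{16}$$

Then a feasible point with value within $\varepsilon$ of the minimum can be found with $O(\mu^{-1}\log^{3k+3}(2S/\gamma\mu\varepsilon))$ rounds and gradients of $f_0$.

*Proof* Start at $x^0$, where the excess $\Delta$ over the minimum is at most $2S$. At a feasible $x$, minimize

$$f_0(x)+\nabla f_0(x)\cdot(y-x)+\tfrac12E(y-x)+\sum_if_i(y_i)$$

over feasible $y$ to within $\mu\varepsilon/2$. This is a problem (1) of size $3S$, so theorem 6 applies.

By the upper bound in (16), this function majorizes the objective. Let $x^*$ be a minimizer of the objective and take $y=x+\mu(x^*-x)$. By the lower bound in (16) and convexity of the $f_i$, the majorant at this $y$ is at least $\mu\Delta$ below the objective at $x$. The new excess is therefore at most $(1-\mu)\Delta+\mu\varepsilon/2$, and $\lceil\mu^{-1}\ln(4S/\varepsilon)\rceil$ steps suffice. QED

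An example is a linearly elastic body, clamped on part of its boundary and discretized by linear elements on shape-regular meshes. Clamped nodes have one-point boxes, and Korn's inequality gives (16) for suitable edge weights with $\mu$ independent of the mesh. Nodal contact conditions with arbitrary normals are constraints $g_i\le0$, and nodal friction terms with a given friction bound are functions $f_i$.

Some hypothesis such as (16) is needed to keep general linear programming out of the class. Suppose that $k=3$ and each component had its own graph. Represent each unknown by a node with

$$f_i(z)=|z^{(1)}-z^{(2)}|+|z^{(2)}-z^{(3)}|.$$

Represent each equation $\xi_1+\xi_2=\xi_3$ by a node with $f_i(z)=|z^{(1)}+z^{(2)}-z^{(3)}|$, joined in graph $a$ to the node of $\xi_a$. The minimum would then be zero exactly when an arbitrary system of such equations has a solution within prescribed bounds.

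The report [10] closes with the complementarity problem over the orthant. Our last result treats a class of complementarity problems over products of arbitrary cones of fixed dimension, including second-order cones and semidefinite cones of fixed order. Let $C_i\subset\mathbb R^k$ be closed convex cones with duals $C_i^*$. Let $M=L+D$ be positive definite, with $D$ diagonal and nonnegative. We seek $x$ such that

$$x_i\in C_i,\qquad y_i=\sum_jM_{ij}x_j+b_i\in C_i^*,\qquad x_i\cdot y_i=0,\qquad i=1,\dots,n. \tag{17}$$

After scaling, let the eigenvalues of $M$ lie in a known interval $[1,\kappa]$, and let $|b|\le\frac12$, where $b=(b_1,\dots,b_n)$.

**9. Corollary** Let $k$ be fixed and $0<\varepsilon\le\frac12$, and suppose that the Euclidean distance to each $C_i$ can be evaluated. A point within Euclidean distance $\varepsilon$ of the solution of (17) can be found in $O(\log^{3k+2}(n\kappa/\varepsilon))$ rounds.

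*Proof* Conditions (17) characterize the minimizer of a strongly convex quadratic on the product of the cones. So they have a unique solution $(x^*,y^*)$. Summing the equations $x_i^*\cdot y_i^*=0$ gives $|x^*|\le|b|\le\frac12$, whence $|y_i^*|\le\kappa$. In (1) take $B_i=[-\frac12,\frac12]^k$, $g_i\equiv-1$ and

$$f_i(z)=\tfrac12D_{ii}|z|^2+b_i\cdot z+\kappa\operatorname{dist}(z,C_i).$$

The assumptions hold with $\gamma=1$ and $S=3k^2n\kappa$. Since $y_i^*\in C_i^*$ and $|y_i^*|\le\kappa$, we have $y_i^*\cdot z+\kappa\operatorname{dist}(z,C_i)\ge0$ for all $z$. Therefore

$$F(x)-F(x^*)\ge\tfrac12|x-x^*|^2+\sum_i\big(y_i^*\cdot x_i+\kappa\operatorname{dist}(x_i,C_i)\big)\ge\tfrac12|x-x^*|^2 .$$

Apply theorem 6 with tolerance $\varepsilon^2/2$. QED

None of these results requires strict complementarity or independence of the active constraint gradients. The constants make algorithm 5 unsuitable for computation as it stands. We do not know whether the number of rounds can be made polynomial in both $k$ and $\ell$, or whether the symmetry of the weights can be dropped when $k\ge2$.
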